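\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\gb}[2]{\genfrac{[}{]}{0pt}{}{#1}{#2}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\ba}{\boldsymbol{\alpha}}


\begin{document}

\title{Optimal Packet Scheduling and Exact Capacity of Symmetric Half-Duplex Relay Networks with Finite Buffers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A backlogged source reaches a base station through $K$ parallel half-duplex relays, each with a buffer of $B$ packets. In every slot, each of the $2K$ links is connected independently with the same probability $p$, and the scheduler may activate one connected link. We solve this control problem for all $K$, $B$ and $p$. Treat the packets and the free places of each relay as two queues. We prove that a most balancing policy for these $2K$ queues minimizes the number of outage slots up to any time, in stochastic order. The queue length profile under this policy is a reversible Markov chain. From its stationary distribution we obtain the minimum outage probability and the capacity in closed form, as ratios of two sums of $2K+1$ terms. Coding at the relays does not increase this capacity if the schedule is independent of the message. For unlimited buffers and fixed $K$ and $p$, we also determine, up to an additive constant, the least mean relay backlog needed to operate within $\delta$ of the maximum throughput.
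\end{abstract}

\noindent Keywords: Optimal scheduling, buffer-aided relay selection, MB policies, stochastic ordering, reversibility, finite-buffer capacity.

\section{Introduction}

Relay stations are an inexpensive way to extend the reach of a wireless cell. When they can store packets, the scheduler is free to use whichever link happens to be good, on either hop. This freedom is limited by memory, since a full relay cannot receive and an empty relay cannot transmit. Every decision therefore changes the set of links that will be usable later. A designer needs to know which scheduler is best, and how much traffic it carries with a given number of relays and a given buffer size.

Al-Zubaidy, Huang and Yan \cite{AHY} formulated relay scheduling as the control of two stages of parallel queues with random connectivity. They measured the spread of the queue lengths by an \emph{imbalance index}, and proposed \emph{most balancing} (MB) policies, which minimize this index at each stage. Their buffers are infinite, and each hop owns half of every frame.

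In this article the buffers are finite, the source is backlogged, and the scheduler also decides which hop uses each slot. There are $K$ relays with $B$ places each, and every link is disconnected with probability $r$, independently across links and slots. We apply the imbalance index to a single vector that lists both the packets and the free places of all relays. The resulting MB policies are exactly optimal, and the same index governs their stationary distribution. As a consequence, the smallest long-run fraction of slots without a transmission, over all causal policies, is
\begin{equation}\label{eq:main}
P(K,B)=r^{2K}-\frac{\sum_{j=0}^{2K}a_j\,(1-r^j)(1-r^{2K-j})}{\sum_{j=0}^{2K}a_j},
\qquad
a_j=(-1)^j\,r^{\frac{Bj(2K-j)+\varepsilon j}{2}}\gb{2K}{j},
\end{equation}
and the capacity is $(1-P(K,B))/2$ packets per slot. Here and below, $\varepsilon=0$ for even $B$ and $\varepsilon=1$ for odd $B$, and
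\[
(z)_n=\prod_{i=1}^n(1-z^i),\qquad \gb{n}{m}=\frac{(r)_n}{(r)_m(r)_{n-m}}\quad(0\le m\le n).
\]
The Gaussian binomial coefficient $\gb{n}{m}$ is zero for other $m$.

\subsection{Previous Work}

Tassiulas and Ephremides \cite{TE} proved that serving a longest connected queue (LCQ) is optimal for symmetric parallel queues with one server. Ganti, Modiano and Tsitsiklis \cite{GMT} treated several servers. Sparaggis, Cassandras and Towsley \cite{SCT} related routing problems to scheduling problems with finite buffers by exchanging the roles of customers and free places.

The authors of \cite{AHY} combined LCQ service with shortest queue routing. Their Theorem~2 compares the subscriber queues and the relay queues separately. The relay part of that comparison cannot hold against every feasible policy, because a policy that never transmits keeps initially empty relays empty. A criterion that charges for idling is needed. We take the imbalance index and the notion of a balancing interchange from \cite{AHY}, but we do not rely on its theorems.

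Our network is the standard symmetric model of buffer-aided relay selection, surveyed in \cite{survey}. Ikhlef, Michalopoulos and Schober \cite{IMS} introduced max-max selection for fixed frames. Krikidis, Charalambous and Thompson \cite{KCT} let every slot serve either hop, proposed max-link selection, and analysed it through a Markov chain with $(B+1)^K$ states. Luo and Teh \cite{LT} and Xu et al.\ \cite{XDKD} gave priority to links according to the buffer states, and obtained the full diversity order $2K$ with small buffers. The rule studied here belongs to that family, and we claim no novelty for the idea of steering buffers away from their boundaries. Those works evaluate particular rules, and diversity order concerns only the limit $r\to0$.

Optimal link selection is known for unlimited buffers, with one relay \cite{ZS} and with several \cite{ZJS}. For one relay with a finite buffer, Zhou, Cui and Tao \cite{ZCT} proved that a threshold policy is optimal. To our knowledge, neither an optimal policy nor the capacity had been determined for general $K$ and finite $B$. Logarithmic delay tradeoffs, obtained by making queues drift toward a target level, appear in the work of Neely \cite{Neely}.

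Two of our tools come from other fields. The comparison of states is a lattice form of majorization with respect to a reflection group \cite{EP}. The stationary distribution is summed by diagonalizing a triangular matrix. This is the mechanism of Bailey's lemma, in the form used by Fulman \cite{Fulman} to prove the Rogers--Ramanujan identities. We give a direct proof of the case that we need.

\subsection{Our Contributions}

The results are the following. All of them assume a backlogged source and at most one active link per slot.
\begin{itemize}
\item For symmetric connectivity that is independent across slots, MB policies minimize the number of outages in stochastic order at every time (Theorem~\ref{thm:opt}). Links may be dependent within a slot. The theorem also covers fixed frames, where the two hops may have different statistics.
\item For independent, identically distributed links, we find the stationary distribution of the queue length profile under MB policies (Theorem~\ref{thm:stat}) and prove Equation~(\ref{eq:main}) (Theorem~\ref{thm:cap}). The same capacity holds for relays that code, provided the schedule does not depend on the message (Theorem~\ref{thm:code}).
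\item For the same links, MB policies attain the best tradeoff between throughput and mean relay backlog up to an additive constant that depends on $K$ and $r$. This holds even against policies with unlimited buffers (Theorem~\ref{thm:backlog}).
\end{itemize}

Section~\ref{sec:model} describes the model and Section~\ref{sec:MB} defines the MB policies. Section~\ref{sec:opt} proves their optimality. Section~\ref{sec:cap} computes the capacity and the backlog tradeoff, and Section~\ref{sec:concl} concludes. Three lemmas are proved in the appendices.

\section{Model Description}\label{sec:model}

Time is divided into slots $t=1,2,\ldots$. The source always has packets to send, and it has no direct link to the base station. There are $K\ge1$ relays, each of which holds at most $B\ge1$ packets. In each slot the scheduler observes the buffers and the connected links. It then moves one packet over one link, or it idles.

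\subsection{Formulation and Statistical Assumptions}

We use the following notation.
\begin{itemize}
\item $\bY(t)\in\mathcal Y=\{0,\ldots,B\}^K$ is the vector of buffer contents at the start of slot $t$, and $|\by|=\sum_i y_i$. The initial state $\bY(1)$ is fixed.
\item $\mathcal L=\{1,\ldots,K\}\times\{+,-\}$ is the set of links. The first-hop link $(i,+)$ goes from the source to relay $i$. The second-hop link $(i,-)$ goes from relay $i$ to the base station. We write $\bar\ell$ for the other link of the relay to which $\ell$ belongs.
\item Activating link $(i,\pm)$ changes the state by $\bd_{(i,\pm)}=\pm\mathbf e_i$, where $\mathbf e_i$ is the $i$th unit vector. Idling is denoted by $0$, and $\bd_0=\mathbf 0$.
\item The \emph{queue} of a link is $w_{(i,-)}(\by)=y_i$ or $w_{(i,+)}(\by)=B-y_i$. Thus $w_\ell+w_{\bar\ell}=B$, and activating $\ell$ moves one unit from $w_\ell$ to $w_{\bar\ell}$. An integer vector lies in $\mathcal Y$ exactly when all of its $2K$ queues are nonnegative.
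\item $\mathcal C(t)\subseteq\mathcal L$ is the set of links that are connected in slot $t$.
\end{itemize}

Let $\Gamma$ be the group of permutations of $\mathcal L$ that commute with $\ell\mapsto\bar\ell$. Its elements relabel the relays and exchange the two links of some of them. Let $\Gamma_0$ be the subgroup that only relabels the relays. An element $g\in\Gamma$ acts on $\mathcal Y$ through $w_{g\ell}(g\by)=w_\ell(\by)$. It satisfies $g(\by+\bd_\ell)=g\by+\bd_{g\ell}$.

The sets $\mathcal C(1),\mathcal C(2),\ldots$ are always assumed independent. Each theorem uses one of the following further assumptions.
\begin{itemize}
\item[(I)] \emph{Independent links.} Each link is connected with probability $p\in(0,1)$, independently of the others. We put $r=1-p$ and $\rho=r^{2K-1}$.
\item[(S)] \emph{Symmetric links.} The law of each $\mathcal C(t)$ is invariant under $\Gamma$.
\item[(F)] \emph{Fixed frames.} Each slot is assigned in advance to one hop. The set $\mathcal C(t)$ contains only links of that hop, and its law is invariant under $\Gamma_0$.
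\end{itemize}
Assumption (I) describes fixed-rate transmission over i.i.d.\ block fading, and it implies (S). Assumption (F) includes the network of \cite{AHY} when its subscribers are backlogged, its relay buffers are finite, and the connectivity of each half frame is observed at the start of that half.

\subsection{Feasible Controls and Scheduling Policies}

A link is \emph{feasible} if it is connected and its queue is not empty. The set of available controls is
\[
\mathcal U(\by,\mathcal C)=\{0\}\cup\{\ell\in\mathcal C: w_\ell(\by)\ge1\}.
\]
A policy $\pi$ selects $U(t)\in\mathcal U(\bY(t),\mathcal C(t))$ using the past, the current set $\mathcal C(t)$, and independent randomization. The state then becomes $\bY(t+1)=\bY(t)+\bd_{U(t)}$. The set of all policies is $\Pi$.

A slot with $U(t)=0$ is an \emph{outage}. Let $N(T)$ be the number of outages in the first $T$ slots, and let $D(T)$ be the number of packets delivered in them. Counting transmissions on the two hops gives
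\begin{equation}\label{eq:count}
2D(T)=T-N(T)+|\bY(1)|-|\bY(T+1)|.
\end{equation}
The throughput of $\pi$ is $\theta^\pi=\liminf_T\E D^\pi(T)/T$. The \emph{capacity} is $\Theta(K,B)=\sup_{\pi\in\Pi}\theta^\pi$.

\section{The Class of MB Policies}\label{sec:MB}

We apply the imbalance index of \cite{AHY} to all $2K$ queues together:
\[
\kappa(\by)=\sum_{\{\ell,k\}\subseteq\mathcal L}|w_\ell(\by)-w_k(\by)|,
\]
where the sum is over unordered pairs of links.

\medskip
\noindent\textbf{Definition: Most Balancing Policies.} A policy is MB if, in every slot that has a feasible link, it activates a feasible link $\ell$ that minimizes $\kappa(\bY(t)+\bd_\ell)$. Ties may be broken in any way.
\medskip

The \emph{profile} of a state is the sequence $n_v=\#\{\ell:w_\ell\ge v\}$, $0\le v\le B+1$. The relation $w_\ell+w_{\bar\ell}=B$, and a count of the pairs of queues that straddle each level, give
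\begin{equation}\label{eq:profile}
n_v+n_{B+1-v}=2K,\qquad \kappa=\sum_{v=1}^B n_v(2K-n_v).
\end{equation}
Serving a queue of length $v$ lowers $n_v$ by one and raises $n_{B+1-v}$ by one. These two changes cancel if $v=(B+1)/2$.

\subsection{MB Policy Implementation}

An MB policy needs one comparison of $2K$ integers per slot, and no knowledge of the channel statistics.

\begin{lem}\label{lem:lcq}
Among the feasible links, those that minimize $\kappa(\by+\bd_\ell)$ are exactly those with the longest queue $w_\ell(\by)$.
\end{lem}

\begin{proof}
Let $\Delta(v)$ be the change in $\kappa$ when a queue of length $v$ is served. If $v\ne(B+1)/2$, Equation~(\ref{eq:profile}) gives $\Delta(v)=4(n_v-K)-2$. If $v=(B+1)/2$, then $\Delta(v)=0=4(n_v-K)$. Suppose that $v>v'\ge 1$ are both queue lengths in $\by$. Then $n_v\le n_{v'}-1$, so
$\Delta(v)\le4(n_{v'}-K)-4<\Delta(v')$.
\end{proof}

Thus MB is LCQ applied to packets and free places at once. On the first hop it prefers the emptiest connected relay, and on the second hop the fullest. It chooses between the hops by comparing the free places of the former with the packets of the latter.

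\section{Optimality of MB Policies}\label{sec:opt}

\subsection{Definition of the Cost and Value Functions}

Fix a horizon $T$ and a nondecreasing function $f$ on the nonnegative integers. The cost of a policy is $\E f(N(T))$. Define $V_{T+1}(n,\by)=f(n)$ and, for $t\le T$,
\begin{equation}\label{eq:dp}
V_t(n,\by)=\E\min_{u\in\mathcal U(\by,\mathcal C(t))}V_{t+1}\big(n+\ind{u=0},\,\by+\bd_u\big).
\end{equation}
The argument $n$ counts past outages. By finite-horizon dynamic programming, the least cost over $\Pi$ is $V_1(0,\bY(1))$. It is achieved by every policy that always attains the minimum in (\ref{eq:dp}).

\subsection{The Optimality Results}

We need two lemmas, which are proved in Appendix~\ref{app:value}. The first says that idling is never better than transmitting. The second orders the transmissions.

\begin{lem}\label{lem:idle}
If $\by$ and $\by+\bd_k$ lie in $\mathcal Y$ for a link $k$, then $V_t(n,\by+\bd_k)\le V_t(n+1,\by)$ for all $t$ and $n$.
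\end{lem}

\begin{lem}\label{lem:order}
Let $\by\in\mathcal Y$ and $w_\ell(\by)\ge w_k(\by)\ge1$. Assume either (S), or that $\ell$ and $k$ belong to the same hop and every $\mathcal C(t)$ has a $\Gamma_0$-invariant law. Then
$V_t(n,\by+\bd_\ell)\le V_t(n,\by+\bd_k)$ for all $t$ and $n$.
\end{lem}

\begin{thm}\label{thm:opt}
Assume (S) or (F). For every initial state, every MB policy and every $\pi\in\Pi$,
\[
N^{MB}(T)\le_{st}N^\pi(T),\qquad T=1,2,\ldots.
\]
In particular, every MB policy has throughput $\Theta(K,B)$.
\end{thm}

\begin{proof}
By Lemma~\ref{lem:idle}, the minimum in (\ref{eq:dp}) is attained by a link whenever some link is feasible. Lemma~\ref{lem:order} applies to any two feasible links, since under (F) they belong to the same hop. Hence every feasible link with the longest queue attains the minimum. By Lemma~\ref{lem:lcq}, an MB policy therefore minimizes $\E f(N(T))$. This holds for all $T$ and all nondecreasing $f$, which is the stated ordering. The last claim follows from (\ref{eq:count}), because $0\le|\bY(t)|\le KB$.
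\end{proof}

\section{Capacity of the Relay Network}\label{sec:cap}

Assumption (I) is in force throughout this section.

\subsection{The Stationary Distribution}

Let $B\ge2$ and $b=\lfloor B/2\rfloor$. By (\ref{eq:profile}), the profile is determined by its upper half
\[
\bx=(x_1,\ldots,x_b),\qquad x_j=n_{B-b+j},\qquad K\ge x_1\ge\cdots\ge x_b\ge0 .
\]
In particular, $x_b=n_B$ is the number of relays that are full or empty. For $0\le m,n\le K$ define
\[
M(n,m)=r^{m(2K-n)}\gb{n}{m},\qquad
\gamma(m)=\frac{r^{m(m-1)/2}}{(r)_m\,(r^2)_{K-m}} .
\]

\begin{thm}\label{thm:stat}
Assume (I) and $B\ge2$. Under every MB policy, the profile is an irreducible, reversible Markov chain. Its stationary distribution is proportional to
\[
G(\bx)=\prod_{j=2}^{b}M(x_{j-1},x_j)\times
\begin{cases}M(K,x_1),& B\text{ odd},\\ \gamma(x_1),& B\text{ even}.\end{cases}
\]
\end{thm}

\begin{proof}
By Lemma~\ref{lem:lcq}, and given the past, a queue of length $v\ge1$ is served with probability $r^{n_{v+1}}-r^{n_v}$. The next profile depends only on $v$ and the present profile. So the profile is a Markov chain, however ties are broken.

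Put $x_{b+1}=0$. Put $x_0=n_{B-b}$, which equals $K$ for odd $B$ and $2K-x_1$ for even $B$. Coordinate $x_j$ decreases when $v=B-b+j$, and it increases when $v=b+1-j$. By (\ref{eq:profile}), the probabilities of these moves are
\[
p_j^-(\bx)=r^{x_{j+1}}-r^{x_j},\qquad p_j^+(\bx)=r^{2K-x_{j-1}}-r^{2K-x_j}.
\]
No other change is possible. Each probability is positive whenever the move leads to a valid profile, so the chain is irreducible.

Let $\bx$ and $\bx'$ be valid profiles that differ only in $x_j=m$ and $x'_j=m+1$. From the definitions,
\[
\frac{M(n,m+1)}{M(n,m)}=\frac{r^{2K-n}-r^{2K-m}}{1-r^{m+1}},\qquad
\frac{\gamma(m+1)}{\gamma(m)}=\frac{r^{m}-r^{2K-m}}{1-r^{m+1}}.
\]
Consider the factor of $G$ that has $x_j$ as its last argument. In every case, passing from $\bx$ to $\bx'$ multiplies it by $p_j^+(\bx)/(1-r^{m+1})$. The only other factor that changes is multiplied by
\[
\frac{M(m+1,x_{j+1})}{M(m,x_{j+1})}=\frac{1-r^{m+1}}{r^{x_{j+1}}-r^{m+1}}=\frac{1-r^{m+1}}{p_j^-(\bx')}.
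\]
For $j=b$ this factor is absent, and the displayed ratio equals one. Hence $G(\bx)p_j^+(\bx)=G(\bx')p_j^-(\bx')$, which is detailed balance.
\end{proof}

The imbalance index acts as the energy of this distribution. By (\ref{eq:profile}), $\kappa/2=\sum_jx_j(2K-x_j)+\varepsilon K^2/2$. Also, $M(n,m)=r^{m(2K-m)}\cdot r^{-m(n-m)}\gb{n}{m}$, where the part after the dot equals one if $m=n$. A profile has at most $K$ strict descents. So $G/r^{\kappa/2}$ lies between two positive constants that depend only on $K$ and $r$.

\subsection{The Capacity Formula}

For $B\ge2$, let $\mu_B(m)$ be the total weight $G$ of the profiles with $n_B=m$. For $B=1$ we always have $n_B=K$. With this case included, Theorem~\ref{thm:stat} gives
\begin{equation}\label{eq:mu}
\mu_1(m)=\ind{m=K},\qquad \mu_2(m)=\gamma(m),\qquad \mu_{B+2}(m)=\sum_{n=0}^K\mu_B(n)M(n,m).
\end{equation}
We solve this recursion by expanding $\mu_1$ and $\mu_2$ in left eigenvectors of $M$. For nonnegative integers $j,k,m$, put
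\[
R_{j,k}(m)=\gb{j}{m}\prod_{i=0}^{m-1}(r^k-r^i).
\]
For $0\le j\le2K$ and $0\le m\le K$, put $\psi_j(m)=r^{-j(2K-j)}R_{j,2K-j}(m)$. We write $a_j(B)$ for the coefficient $a_j$ in (\ref{eq:main}). The next lemma is proved in Appendix~\ref{app:q}.

\begin{lem}\label{lem:q}
For $0\le j\le2K$ and $0\le m\le K$, the following hold, with $n$ running from $0$ to $K$.
\begin{enumerate}
\item[(a)] $\sum_n\psi_j(n)=1$ and $\sum_nr^{2K-n}\psi_j(n)=r^j+r^{2K-j}-1$.
\item[(b)] $\sum_n\psi_j(n)M(n,m)=r^{j(2K-j)}\psi_j(m)$.
\item[(c)] $\sum_{i=0}^{2K}a_i(1)\psi_i(m)=\dfrac{(r)_{2K}}{(r)_K}\,\mu_1(m)$ and $\sum_{i=0}^{2K}a_i(2)\psi_i(m)=(r)_{2K}\,\mu_2(m)$.
\end{enumerate}
\end{lem}

\begin{thm}\label{thm:cap}
Assume (I), let $K,B\ge1$, and let $P(K,B)$ be given by (\ref{eq:main}). Every policy satisfies $\liminf_T\E N(T)/T\ge P(K,B)$, and every MB policy satisfies $\E N(T)/T\to P(K,B)$. The capacity is
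\[
\Theta(K,B)=\frac{1-P(K,B)}2=1-\frac{\sum_{j=0}^{2K}a_j\,(r^j+r^{2K-j})}{2\sum_{j=0}^{2K}a_j}.
\]
\end{thm}

\begin{proof}
We have $a_j(B+2)=r^{j(2K-j)}a_j(B)$. Equation~(\ref{eq:mu}), Lemma~\ref{lem:q}(b,c) and induction on $B$ therefore give
\begin{equation}\label{eq:expand}
\sum_{j=0}^{2K}a_j(B)\,\psi_j(m)=c_\varepsilon\,\mu_B(m),\qquad B\ge1,
\end{equation}
where $c_0=(r)_{2K}$ and $c_1=(r)_{2K}/(r)_K$ are positive. Summing over $m$ and using Lemma~\ref{lem:q}(a) shows that $\sum_ja_j=c_\varepsilon\sum_m\mu_B(m)>0$.

An MB policy has an outage exactly when all $n_1=2K-n_B$ links with a non-empty queue are disconnected. By Theorem~\ref{thm:stat}, or directly if $B=1$,
\[
\lim_{T\to\infty}\frac{\E N^{MB}(T)}T=\frac{\sum_mr^{2K-m}\mu_B(m)}{\sum_m\mu_B(m)}
=\frac{\sum_ja_j\,(r^j+r^{2K-j}-1)}{\sum_ja_j}.
\]
The second equality uses (\ref{eq:expand}) and Lemma~\ref{lem:q}(a). Since $r^j+r^{2K-j}-1=r^{2K}-(1-r^j)(1-r^{2K-j})$, the limit is $P(K,B)$. The remaining claims follow from Theorem~\ref{thm:opt} and (\ref{eq:count}).
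\end{proof}

The term $r^{2K}$ in (\ref{eq:main}) is the probability that no link is connected. The rest is the price of finite memory.

\begin{cor}\label{cor:asym}
Assume (I), and fix $K$ and $p$. As $B\to\infty$,
\[
P(K,B)-r^{2K}=(A_\varepsilon+o(1))\,\rho^{B/2},\qquad
A_\varepsilon=(1-r^{2K})(1-\rho)\,\frac{r^{\varepsilon/2}+\rho^{\varepsilon/2}}{1+r^{\varepsilon K}}\quad(K\ge2).
\]
For $K=1$, the constant $A_\varepsilon$ is half of this expression.
\end{cor}

\begin{proof}
The denominator in (\ref{eq:main}) is $1+r^{\varepsilon K}+o(1)$. In the numerator, the terms $j=0$ and $j=2K$ vanish. The terms $j=1$ and $j=2K-1$ give the stated constant, and they are a single term when $K=1$. All other terms have $j(2K-j)>2K-1$.
\end{proof}

For comparison, consider max-link selection \cite{KCT} with i.i.d.\ continuous fading gains. It chooses uniformly among the feasible links. Detailed balance gives each state the weight $n_1/(1-r^{n_1})$, which is within constant factors of uniform. Its excess outage is therefore of order $1/B$. For $K=2$, $p=1/2$ and $B=10$, the excess over $r^{2K}$ is about $2.0\times10^{-2}$ under max-link selection and $2.4\times10^{-5}$ under MB.

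\subsection{Coding at the Relays}

So far the relays store and forward packets. We now let a packet be a symbol from an alphabet of size $Q\ge2$, and let each relay be any machine with at most $Q^B$ memory states and a fixed initial state. A \emph{coded scheme} of length $T$ and rate $\lambda$ conveys one of at least $Q^{\lambda T}$ equally likely messages, as follows.

In each slot, at most one connected link is activated. It is chosen from the past and present connectivity and from shared randomness, both independent of the message. On link $(i,+)$, relay $i$ receives a symbol that is a function of the message, and it updates its memory using that symbol. On link $(i,-)$, it sends a symbol that is a function of its memory, and it may update its memory. These functions, and the decoder at the base station, may depend on the connectivity so far and on the shared randomness.

\begin{thm}\label{thm:code}
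Assume (I). The supremum of the rates at which coded schemes can achieve vanishing error probability as $T\to\infty$ is $\Theta(K,B)$.
\end{thm}

\begin{proof}
An MB policy achieves every smaller rate, by the ergodic theorem for finite Markov chains.

For the converse, take a coded scheme. Let $\pi\in\Pi$ start with empty buffers and copy its schedule, idling when the scheduled link has an empty queue. Fix the connectivity and the shared randomness. Let $D_i$ and $Y_i$ be the current number of deliveries and the current content of relay $i$ under $\pi$. We claim that, as the message varies, the sequence sent so far by coded relay $i$ takes at most $Q^{D_i}$ values. We also claim that the pair formed by this sequence and the memory of the relay takes at most $Q^{D_i+Y_i}$ values.

Both claims hold initially. A reception leaves the sequence unchanged and multiplies the number of pairs by at most $Q$. That number also cannot exceed $Q^{D_i+B}$, so it is at most $Q^{D_i+\min(Y_i+1,B)}$. After a transmission, the new pair is a function of the old pair and the sequence has one more symbol. So the number of pairs does not grow, and there are at most $Q^{D_i+\min(1,Y_i)}$ sequences. These are exactly the updates made by $\pi$, which proves both claims.

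The base station can thus observe at most $Q^{D^\pi(T)}$ different outcomes. The probability of correct decoding is therefore at most $\E\min\{1,Q^{D^\pi(T)-\lambda T}\}$. If it tends to one, then $\Pr(D^\pi(T)>\lambda T-1)\to1$. On the other hand, (\ref{eq:count}) and Theorems~\ref{thm:opt} and~\ref{thm:cap} give
\[
\E D^\pi(T)\le\frac{T-\E N^{MB}(T)}2=T\,\Theta(K,B)+o(T),
\]
uniformly in $\pi$. Hence $\lambda\le\Theta(K,B)$.
\end{proof}

\subsection{Throughput versus Relay Backlog}

We finally return to queue occupancy, the cost considered in \cite{AHY}. Let the buffers be unlimited and initially empty, so that every connected first-hop link is feasible. A policy for any finite $B$ can be used in this system. By (\ref{eq:count}) and Corollary~\ref{cor:asym}, the supremum of the throughput is $\Theta_\infty=(1-r^{2K})/2$. Define
\[
J^\pi=\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\E|\bY^\pi(t)|,\qquad
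J^*(\delta)=\inf\{J^\pi:\theta^\pi\ge\Theta_\infty-\delta\}.
\]

\begin{thm}\label{thm:backlog}
Assume (I), and fix $K$ and $p$. As $\delta\to0$,
\[
J^*(\delta)=\frac{K}{2K-1}\cdot\frac{\ln(1/\delta)}{\ln(1/r)}+O(1).
\]
This value is attained, up to $O(1)$, by the MB policy with uniform tie-breaking and the least $B$ for which $\Theta(K,B)\ge\Theta_\infty-\delta$.
\end{thm}

\begin{proof}
\emph{Upper bound.} By Corollary~\ref{cor:asym}, the chosen $B$ satisfies $B/2\le\ln(1/\delta)/\ln(1/\rho)+O(1)$. With uniform tie-breaking, $\bY(t)$ is an irreducible Markov chain on $\mathcal Y$. Its transition law is unchanged when every $y_i$ is replaced by $B-y_i$. Hence $J^{MB}=KB/2$.

\emph{Lower bound.} Let $\theta^\pi\ge\Theta_\infty-\delta$. Call a slot \emph{wasted} if it is an outage although some link is connected. By (\ref{eq:count}), the expected fraction of wasted slots up to $T$ is at most $2\Theta_\infty-2\E D(T)/T$. This is at most $3\delta$ for all large $T$. Fix such a $T$ and a relay $i$, and put
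\[
\nu(v)=\frac1T\sum_{t=1}^T\Pr(Y_i(t)=v),\qquad
\omega(v)=\frac1T\sum_{t=1}^T\Pr(Y_i(t)=v,\ \text{slot $t$ is wasted}).
\]
The event $\mathcal C(t)=\{(i,-)\}$ has probability $p\rho$ and is independent of $\bY(t)$. On this event, either the slot is wasted or $Y_i$ decreases. Since the relay starts empty, it makes no more steps from $v$ to $v-1$ than from $v-1$ to $v$. The expected number of the latter is at most $pT\nu(v-1)$. Therefore
\[
p\rho\,\nu(v)\le p\,\nu(v-1)+\omega(v),\qquad v\ge0,
\]
with $\nu(-1)=0$. Multiplying by $\rho^v/p$ and telescoping gives $\rho^{v+1}\nu(v)\le3\delta/p$.

Define $\sigma$ by $\rho^\sigma=3\delta/(p\rho(1-\rho))$. It is positive for small $\delta$. Summing the last bound shows that $\sum_{v\le u}\nu(v)\le\rho^{\sigma-u}$ for every real $u\ge0$. Hence
\[
\sum_vv\,\nu(v)\ge\int_0^\sigma(1-\rho^{\sigma-u})\,du\ge\sigma-\frac1{\ln(1/\rho)}=\frac{\ln(1/\delta)}{\ln(1/\rho)}-O(1).
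\]
The constant depends only on $K$ and $p$. Summing over the $K$ relays completes the proof.
\end{proof}

\section{Conclusion}\label{sec:concl}

In a symmetric half-duplex relay network with a backlogged source, balancing packets and free places together minimizes the number of outages in stochastic order. For independent, identically distributed links, the profile under the optimal policy is reversible. This yields the capacity for every number of relays and every buffer size, and the sharp leading constant in the tradeoff between throughput and relay backlog.

If the hops have different statistics but the relays remain exchangeable, Lemmas~\ref{lem:idle} and~\ref{lem:order} still identify the best link within each hop. They do not determine the best adaptive choice between the hops. Unequal buffers, channels with memory, and exact end-to-end delay with exogenous arrivals are also outside our results.

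\appendix

\section{Proof for Lemmas \ref{lem:idle} and \ref{lem:order}}\label{app:value}

\begin{proof}[Proof for Lemma \ref{lem:idle}]
We use backward induction on $t$. For $t=T+1$ the claim is $f(n)\le f(n+1)$. Assume it for $t+1$, and put $\by'=\by+\bd_k$. Fix a connected set $\mathcal C$ and a control $u\in\mathcal U(\by,\mathcal C)$. We find a control at $(n,\by')$ that does at least as well as $u$ does at $(n+1,\by)$.

(i) Suppose that $u\in\mathcal U(\by',\mathcal C)$. The states $\by'+\bd_u$ and $\by+\bd_u$ lie in $\mathcal Y$ and differ by $\bd_k$. By the induction hypothesis,
\[
V_{t+1}(n+\ind{u=0},\by'+\bd_u)\le V_{t+1}(n+1+\ind{u=0},\by+\bd_u).
\]

(ii) Otherwise $u=k$, because $w_k$ is the only queue that is shorter in $\by'$ than in $\by$. Idling at $(n,\by')$ and using $k$ at $(n+1,\by)$ both lead to $(n+1,\by')$.

Minimizing over $u$ and averaging over $\mathcal C$ gives the claim for $t$.
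\end{proof}

\begin{proof}[Proof for Lemma \ref{lem:order}]
Let $\Gamma'=\Gamma$ under (S), and let $\Gamma'=\Gamma_0$ under the second hypothesis. Backward induction in (\ref{eq:dp}) shows that
\begin{equation}\label{eq:inv}
V_t(n,g\bz)=V_t(n,\bz),\qquad g\in\Gamma',\ \bz\in\mathcal Y.
\end{equation}

\emph{Part 1: balancing interchanges.} We may assume that $\ell\ne k$. Define a vector $\ba$ and an integer-valued function $h$ as follows.
\begin{itemize}
\item If $\ell$ and $k$ belong to different relays, let $\ba=\bd_\ell-\bd_k$ and $h(\bz)=w_\ell(\bz)-w_k(\bz)-1$.
\item If $k=\bar\ell$, which occurs only under (S), let $\ba=(2-\varepsilon)\bd_\ell$ and $h(\bz)=w_\ell(\bz)-(B+2-\varepsilon)/2$.
\end{itemize}
In both cases they have three properties.

(P1) \emph{A control changes $h$ by at most one.} Indeed, a control changes at most one relay, by one packet.

(P2) \emph{If $\bz\in\mathcal Y$ and $h(\bz)\ge0$, then $\bz+\ba\in\mathcal Y$.} In the first case, the new values $w_\ell-1$ and $w_k+1$ lie between the old values $w_k$ and $w_\ell$. In the second case, $w_\ell$ decreases to a value that is at least $(B-2+\varepsilon)/2\ge0$.

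(P3) \emph{If $\bz\in\mathcal Y$ and $h(\bz)=0$, then $\bz+\ba=g\bz$ for some $g\in\Gamma'$.} In the first case, $w_\ell$ and $w_k$ are exchanged. Take the $g$ that exchanges $\ell$ with $k$ and $\bar\ell$ with $\bar k$. It lies in $\Gamma_0$ when $\ell$ and $k$ belong to the same hop. In the second case, $w_\ell$ becomes $B-w_\ell$. Take the $g$ that exchanges $\ell$ with $\bar\ell$.

\emph{Part 2: an interchange does not increase the cost.} We prove by backward induction on $t$ that
\begin{equation}\label{eq:interchange}
V_t(n,\bz+\ba)\le V_t(n,\bz)\qquad\text{whenever }\bz\in\mathcal Y\text{ and }h(\bz)\ge0 .
\end{equation}
For $t=T+1$ there is equality. If $h(\bz)=0$, there is equality by (P3) and (\ref{eq:inv}).

Let $h(\bz)\ge1$. Fix $\mathcal C$ and $u\in\mathcal U(\bz,\mathcal C)$. By (P1), $h(\bz+\bd_u)\ge0$. By (P2), $\bz+\bd_u+\ba\in\mathcal Y$, so $u\in\mathcal U(\bz+\ba,\mathcal C)$. The induction hypothesis at $\bz+\bd_u$ shows that $u$ costs no more from $\bz+\ba$ than from $\bz$. Minimizing over $u$ and averaging over $\mathcal C$ gives (\ref{eq:interchange}).

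\emph{Part 3: comparison of the two links.} Put $\bz=\by+\bd_k$. If the links belong to different relays, then $h(\bz)=w_\ell(\by)-w_k(\by)\ge0$ and $\bz+\ba=\by+\bd_\ell$. So (\ref{eq:interchange}) gives the lemma.

If $k=\bar\ell$, then $\bz=\by-\bd_\ell$ and $w_\ell(\by)\ge B/2$. For even $B$ we have $h(\bz)=w_\ell(\by)-B/2\ge0$, and again $\bz+\ba=\by+\bd_\ell$. For odd $B$ we have $\ba=\bd_\ell$ and $h(\bz)>h(\by)\ge0$. Applying (\ref{eq:interchange}) at $\bz$ and then at $\by$ finishes the proof.
\end{proof}

\section{Proof for Lemma \ref{lem:q}}\label{app:q}

We use the finite $q$-binomial theorem and an identity of Gauss \cite[Section 3.3]{Andrews}:
\begin{equation}\label{eq:classical}
\sum_{i=0}^{n}(-1)^ir^{\binom i2}z^i\gb ni=\prod_{i=0}^{n-1}(1-zr^i),\qquad
\sum_{i=0}^{2s}(-1)^i\gb{2s}{i}=\frac{(r)_{2s}}{(r^2)_s}.
\end{equation}
By its definition, $R_{j,k}(m)=0$ for $m>\min(j,k)$. For the remaining $m$,
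\begin{equation}\label{eq:R}
R_{j,k}(m)=(-1)^mr^{\binom m2}\frac{(r)_j(r)_k}{(r)_m(r)_{j-m}(r)_{k-m}}.
\end{equation}

\begin{proof}[Proof for Lemma \ref{lem:q}]
(a) The quantity $R_{j,k}(m)$ is a polynomial in $r$. At a prime power $r=q$, it counts the linear maps $\mathbb F_q^k\to\mathbb F_q^j$ of rank $m$: choose the image, and then a surjection onto it. There are $q^{jk}$ maps in all. The pairs formed by a map and a vector in its kernel number $\sum_mq^{k-m}R_{j,k}(m)$. Counting the same pairs by the vector gives $q^{jk}+(q^k-1)q^{jk-j}$. Hence the polynomial identities
\begin{equation}\label{eq:ranksum}
\sum_mR_{j,k}(m)=r^{jk},\qquad \sum_mr^{j+k-m}R_{j,k}(m)=r^{jk}(r^j+r^k-1)
\end{equation}
hold at infinitely many values of $r$, and so at all values. Take $k=2K-j$, and note that $\min(j,k)\le K$.

(b) Let $k=2K-j$. If $m>\min(j,k)$, both sides vanish. Otherwise, (\ref{eq:R}) gives, for $n\ge m$,
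\[
R_{j,k}(n)\gb nm=R_{j,k}(m)\,r^{m(n-m)}R_{j-m,k-m}(n-m).
\]
Multiply by $r^{m(2K-n)}$ and sum over $n$ using (\ref{eq:ranksum}). The result is
\[
\sum_nR_{j,k}(n)M(n,m)=r^{m(2K-m)+(j-m)(k-m)}R_{j,k}(m)=r^{jk}R_{j,k}(m).
\]

(c) Only the indices $m\le j\le2K-m$ contribute. Put $s=K-m$ and $j=m+i$. By (\ref{eq:R}),
\begin{equation}\label{eq:inner}
\sum_{j}a_j(B)\psi_j(m)=\frac{r^{\binom m2}(r)_{2K}}{(r)_m(r)_{2s}}
\sum_{i=0}^{2s}(-1)^i\,r^{\frac{(B-2)j(2K-j)+\varepsilon j}2}\gb{2s}{i}.
\end{equation}
For $B=2$, the exponent in the inner sum is zero. The second identity in (\ref{eq:classical}) turns the right side into $(r)_{2K}\,\gamma(m)$, as claimed.

For $B=1$, the exponent is
\[
\frac{j(j+1-2K)}2=\frac{m(m+1-2K)}2+\binom i2+i(1-s).
\]
By the first identity in (\ref{eq:classical}), the inner sum equals
\[
r^{m(m+1-2K)/2}\prod_{i=0}^{2s-1}(1-r^{1-s+i}).
\]
If $s\ge1$, the factor with $i=s-1$ is zero. If $s=0$, then $m=K$ and the inner sum is $r^{-\binom K2}$. Thus (\ref{eq:inner}) equals $\ind{m=K}\,(r)_{2K}/(r)_K$.
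\end{proof}

\end{document}
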